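\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Resolution Limits for the Noisy Adaptive 20 Questions Problem with Half-Space Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study adaptive 20 questions estimation of a target in the $d$-dimensional unit cube when every query must be a half-space. The measurement-dependent channel is assumed to have positive capacity and positive transition probabilities, and to be Lipschitz in the query size. For any fixed excess-resolution probability $\varepsilon\in(0,1)$, we determine the minimal mean number of queries to first order as $d\to\infty$, uniformly over $L_\infty$ resolutions $\delta\le 1/8$. For fixed $\delta$ it equals $(1-\varepsilon+o(1))\,d\log\log d/(2C^*)$, where $C^*$ is the largest capacity over all query sizes. In contrast, $O(d)$ queries suffice if either the noise or the restriction to half-spaces is removed. The converse rests on a non-asymptotic result: under a Gaussian prior, the posterior after noisy half-space queries is exactly a mixture of Gaussians whose precision is bounded in terms of the channel capacity. For a standard Gaussian target and a measurement-independent channel, we also obtain the number of queries for every norm. It is given by a determinant optimization, up to a term per dimension that is logarithmic in the rate.
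\end{abstract}

\section{Introduction}
In the noisy 20 questions problem (cf.~\cite{burnashev,jedynak}), a player estimates a target $\bS$ by asking whether it lies in sets of the player's choice, and each answer is corrupted by a channel. The basic question is how many queries are needed to reach a given resolution.

When the query sets are arbitrary, the answer comes from channel coding with feedback~\cite{horstein,ppv}, whose variable-length limit is now known to second order for channels with positive transition probabilities~\cite{yavas}. For noise that increases with the size of the query, Kaspi, Shayevitz and Javidi~\cite{kaspi} showed that adaptive search attains the capacity of the best channel, and Chiu and Javidi~\cite{chiu} attained it in one dimension with intervals. Zhou and Hero~\cite{zhouhero} considered a $d$-dimensional target, the $L_\infty$ resolution $\delta$, and a general Lipschitz dependence of the noise on the query size. For fixed $d$, their procedure uses about $(1-\varepsilon)d\log(1/\delta)/C_f$ queries, where $C_f$ is a constant of the channel. Each of its queries is a random union of exponentially many cells. They asked for the exact limit of adaptive querying and for procedures of low complexity.

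The natural low-complexity query in $d$ dimensions is a half-space. It is described by $d+1$ numbers, and it is the query used in multidimensional bisection~\cite{tsiligkaridis}, one-bit sensing~\cite{plan,baraniuk} and linear decision trees~\cite{hopkins}. One may then ask whether half-spaces are as good as arbitrary sets. Without noise they are, since each coordinate can be bisected. With noise, some of the $d$ searches fail, and a single failure violates the $L_\infty$ criterion. Protecting each coordinate separately costs order $d\log d$ queries, as in noisy computation~\cite{feige}. General half-spaces can check many coordinates at once, and the entropy bounds used in this area (e.g.,~\cite[Theorem~4]{tsiligkaridis}) leave open whether $O(d)$ of them suffice at a fixed resolution.

In this work, we show that the correct order is $d\log\log d$ and find the exact constant, for channels satisfying the assumptions of Section~\ref{sec:channel}. Our contributions are as follows.
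\begin{itemize}
\item Theorem~\ref{thm:gauss} shows that, under a possibly truncated Gaussian prior, noisy half-space queries reveal no more than Gaussian linear measurements that carry nearly the same number of nats.
\item Theorem~\ref{thm:cube} gives the first-order sample complexity on the cube as $d\to\infty$, for all $\delta\le1/8$. Measurement-dependent noise can produce a phase transition at a resolution polynomial in $1/d$.
\item Theorem~\ref{thm:norm} treats every norm, for a standard Gaussian target and a measurement-independent channel.
\end{itemize}

Writing a binary likelihood as a Gaussian mixture is familiar from Bayesian computation for probit and logistic models~\cite{albert,polson}, and decompositions of a measure into Gaussian tilts underlie stochastic localization~\cite{eldan}. Here the likelihood is discontinuous, and the main work is to bound the precision of the components with the sharp constant. Using the noise to pass to a stronger but simpler observation model is also the strategy behind the $n\log\log n$ lower bound for noisy broadcast~\cite{gks}, although the model and the argument there are different.

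\section{Problem Formulation}
\subsection*{Notation}
Logarithms are natural, $[m:n]=\{m,\ldots,n\}$ and $[n]=[1:n]$. We write $\|\cdot\|$ for the Euclidean norm, $\mathrm{I}$ for the identity matrix, $\preceq$ for the positive semidefinite order and $h_{\rm b}$ for the binary entropy function. The standard Gaussian measure on $\bbR^d$ is $\gamma$. We use $\bG$ for a standard Gaussian vector, $G$ for a standard Gaussian scalar and $\varphi_v$ for the $\mathcal N(0,v)$ density. Positive constants $c$, which may change from line to line, and the constants in $O(\cdot)$ depend only on the channel and on $\varepsilon$. In particular, they never depend on $d$, $\delta$ or the norm.

\subsection{Noisy 20 Questions with Half-Spaces}
We center the unit cube and write $\calQ=[-\frac12,\frac12]^d$. At time $t$, the player chooses a unit vector $w_t$ and a number $b_t$, and asks whether $\bS$ lies in $\calH_t=\{x:\ip{w_t}{x}\ge b_t\}$. The size $q_t$ of this query is the volume of $\calH_t\cap\calQ$. The oracle passes the bit $\one\{\bS\in\calH_t\}$ through a channel $W_{q_t}$, with fresh noise each time, and the player observes the output $Y_t$.

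\subsection{The Measurement-Dependent Channel}\label{sec:channel}
The channels $W_q$, $q\in[0,1]$, have input alphabet $\{0,1\}$ and a common finite output alphabet, and are known to the player. We assume the following.
\begin{itemize}
\item[(A1)] Each $W_q(y|x)$ is a Lipschitz function of $q$.
\item[(A2)] There is $\beta>0$ such that $W_q(y|x)\ge\beta$ for all $q,x,y$.
\item[(A3)] $W_q(\cdot|0)\ne W_q(\cdot|1)$ for every $q$.
\end{itemize}
No monotonicity in $q$ is required. The capacity $C(q)$ of $W_q$ is then positive and Lipschitz in $q$. One example is the measurement-dependent binary symmetric channel (BSC) of~\cite{zhouhero}, whenever its crossover probability $\nu f(q)$ stays in $(0,\frac12)$.

\subsection{Adaptive Query Procedures}
A half-space query procedure has a random seed independent of $\bS$. It uses the seed and the past responses to choose each query, the stopping time $\tau$ and the estimate $\hat\bS$. Its \emph{transcript} $T$ consists of the seed, $\tau$ and $Y^\tau$.

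\begin{definition}
The mean sample complexity $l^*_{\rm H}(d,\delta,\varepsilon)$ is the infimum of all $l$ for which some half-space query procedure satisfies
\begin{align}
\E[\tau]\le l,\qquad \Pr\{\|\hat\bS-\bS\|_\infty>\delta\}\le\varepsilon
\end{align}
under every probability density of $\bS$ on $\calQ$.
\end{definition}

Apart from the shape of the queries, this is the definition in~\cite{zhouhero}. We also consider a Gaussian version with an arbitrary norm.

\begin{definition}
Let $\bS\sim\gamma$, let all responses pass through one channel $W$, and let $\calK\subset\bbR^d$ be a convex body with $\calK=-\calK$. Then $l^*_{\rm G}(\calK,\varepsilon)$ is the infimum of $\E[\tau]$ over half-space query procedures with $\Pr\{\hat\bS-\bS\notin\calK\}\le\varepsilon$.
\end{definition}

\section{Main Results}
\subsection{Preliminaries}
Define $C^*:=\max_{q\in[0,1]}C(q)$, $C^\circ:=C(\frac12)$ and
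\begin{align}
R(\calK):=\inf\Big\{\tfrac12\log\det\Sigma^{-1}:\ 0\prec\Sigma\preceq \mathrm{I},\ \Pr\{\Sigma^{1/2}\bG\in\calK\}\ge\tfrac12\Big\}.\label{eq:R}
\end{align}
We use the following known facts. In the first two, $Z$ is a centered Gaussian vector and $\calK$ is a symmetric convex body.
\begin{itemize}
\item[(F1)] (Anderson~\cite{anderson}) $\Pr\{Z+x\in\calK\}\le\Pr\{Z\in\calK\}$ for all $x$. Hence $\Pr\{Z\in\calK\}$ does not decrease when the covariance decreases.
\item[(F2)] (Lata{\l}a and Oleszkiewicz~\cite{latala}) If $\Pr\{Z\in\calK\}\ge\Pr\{|G|\le a\}$, then $\Pr\{Z\in t\calK\}\ge\Pr\{|G|\le ta\}$ for all $t\ge1$.
\item[(F3)] (Pr\'ekopa~\cite{prekopa}) A Gaussian measure $\mu$ satisfies $\mu((1-\lambda)\calB+\lambda\calB')\ge\mu(\calB)^{1-\lambda}\mu(\calB')^\lambda$ for convex sets $\calB,\calB'$ and $\lambda\in(0,1)$.
\item[(F4)] (Ball~\cite{ball}) Every hyperplane section of $\calQ$ has $(d-1)$-dimensional volume at most $\sqrt2$.
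\item[(F5)] (Donsker--Varadhan inequality) $\E_P[\log\Phi]\le D(P\|Q)+\log\E_Q[\Phi]$ for probability measures $P,Q$ and $\Phi\ge1$.
\item[(F6)] If, given any past, the next response has mutual information at most $C$ with $\bS$, then the chain rule gives $I(\bS;T)\le\sum_{t\ge1}C\Pr\{\tau\ge t\}=C\,\E[\tau]$ (cf.~\cite{ppv}).
\end{itemize}

\subsection{Main Results and Discussions}
We begin with the non-asymptotic result.

\begin{theorem}\label{thm:gauss}
Let $\Omega\subseteq\bbR^d$ be a Borel set with $\gamma(\Omega)\ge e^{-d}$, and let $\bS\sim\gamma(\cdot\,|\Omega)$. Consider any half-space query procedure with $\E[\tau]\le l$. Suppose that each query is answered through a channel, determined by that query, with capacity at most $C$ and all transition probabilities at least $\beta>0$. Then, on an enlarged probability space, there is side information $\calG$, which includes $T$, with the following property. Given $\calG$, the law of $\bS$ is a Gaussian law with inverse covariance $\Lambda\succeq\mathrm{I}$, conditioned on $\Omega$, and
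\begin{align}
\tfrac12\E[\log\det\Lambda]\le lC+12\,d\log\frac{10(2+l/d)}{\beta}.\label{eq:gauss}
\end{align}
\end{theorem}

Fano's inequality says that the posterior occupies a volume of at least about $e^{-lC}$. Theorem~\ref{thm:gauss} also restricts its shape. To fit a Gaussian into a cube of side $2\delta$, the typical standard deviation must be about $\delta/\sqrt{\log d}$. Each coordinate must therefore be learned more finely than the resolution requires. Noiseless half-spaces avoid this cost because they can cut out the cube itself. The next theorem shows that the resulting bound is tight.

\begin{theorem}\label{thm:cube}
Assume (A1)--(A3) and fix $\varepsilon\in(0,1)$. There is $d_0$ such that, for all $d\ge d_0$ and $\delta\in(0,\frac18]$, with $L:=\log\frac{\sqrt{\log d}}{\delta}$,
\begin{align}
l^*_{\rm H}(d,\delta,\varepsilon)=(1-\varepsilon)\,d\max\bigg\{\frac{L}{C^*},\ \frac{L-\frac12\log d}{C^\circ}\bigg\}+O(d\log L+L).\label{eq:cube}
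\end{align}
In particular, for fixed $\delta\le\frac18$ and $d\to\infty$,
\begin{align}
l^*_{\rm H}(d,\delta,\varepsilon)=(1-\varepsilon+o(1))\frac{d\log\log d}{2C^*}.\label{eq:loglog}
\end{align}
\end{theorem}

The upper bound is attained by Algorithm~\ref{alg}, combined with the termination strategy of~\cite{ppv,zhouhero}.

\begin{algorithm}[t]
\caption{Adaptive half-space query procedure (parameters in Section~\ref{sec:achcube})}\label{alg}
\begin{algorithmic}[1]
\STATE Find a unit vector $u$ aligned with $\bS$, and measure $\ip{u}{\bS}$ very accurately.
\STATE Search each coordinate at capacity. Tilt each query along $u$, which sets its size and leaves its answer unchanged.
\STATE Check the coordinates in small blocks using random signed sums, and search again in the blocks that fail.
\STATE Correct the estimate using queries in Gaussian directions, which spreads the remaining error over all coordinates.
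\end{algorithmic}
\end{algorithm}

We make three remarks. Firstly, the remainder in~\eqref{eq:cube} is of smaller order than the main term as $d\to\infty$, uniformly in $\delta$. The part $\frac12\log\log d$ of $L$ dominates the remainder when $\log(1/\delta)=(\log d)^{o(1)}$. For finer resolutions, we do not claim that it persists as a separate term.

Secondly, \eqref{eq:loglog} needs both the noise and the geometry. For fixed $\delta$, noiseless bisection uses $O(d)$ half-spaces. With noise, $O(d)$ arbitrary queries suffice, by applying Lemma~\ref{lem:scalar} below to the index of the target's cell. Consequently, linear decision trees with real inputs cannot in general be made tolerant to noise at a constant-factor cost, even if new half-space queries may be added.

Thirdly, (A2) cannot simply be dropped. Over an erasure channel, repeating each bisection query until it is answered takes $O(d)$ queries on average for fixed $\delta$.

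Our last result shows that the same principle governs every norm.

\begin{theorem}\label{thm:norm}
Let $W$ be a measurement-independent channel with capacity $C$ that satisfies (A2) and (A3), and fix $\varepsilon\in(0,1)$. For every $d\ge1$ and every symmetric convex body $\calK\subset\bbR^d$,
\begin{align}
l^*_{\rm G}(\calK,\varepsilon)=(1-\varepsilon)\frac{R(\calK)}{C}+O\bigg(d\log\Big(2+\frac{R(\calK)}{d}\Big)\bigg).
\end{align}
\end{theorem}

This determines $l^*_{\rm G}$ to first order whenever $R(\calK)/d\to\infty$. The quantity that matters is the largest Gaussian that fits in $\calK$, in the sense of~\eqref{eq:R}.

\subsection{Comparisons over a Measurement-Dependent BSC}
For a BSC with crossover probability $\nu f(q)\in(0,\frac12)$, we have $C(q)=\log2-h_{\rm b}(\nu f(q))$. Suppose that $C^*>C^\circ$, and let $\delta=d^{-\vartheta}$ with $\vartheta>0$ fixed. Theorem~\ref{thm:cube} gives a phase transition at
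\begin{align}
\vartheta^*=\frac{C^*}{2(C^*-C^\circ)}.
\end{align}
For $\vartheta<\vartheta^*$, half-spaces acquire information at the rate $C^*$ of the best channel, whether $f$ increases or decreases. For $\vartheta>\vartheta^*$, the hardest targets lie near the center of the cube, where every informative half-space has size close to $\frac12$. As $\vartheta\to\infty$, the rate tends to $C^\circ$, which is the rate reported for median posterior matching in one dimension~\cite{chiu}.

The examples in~\cite{zhouhero} take $\nu=0.5$ with $f(q)=0.1+0.3q$ or $f(q)=0.4-0.3q$. In both, $C^*\approx0.495$, $C^\circ\approx0.316$ and $\vartheta^*\approx1.39$. For comparison, the rate constant of the procedure in~\cite{zhouhero} is $C_f\approx0.335$.

\section{Proof of Theorem~\ref{thm:gauss}}
\subsection{A Noisy Step Is a Mixture of Gaussians}
Let $\psi(v):=2+\log(1/v)$ for $v\in(0,1]$.

\begin{lemma}\label{lem:step}
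Let $F:\bbR\setminus\{0\}\to[\beta,1]$ be constant on each half-line. There is a nonnegative measure $M$ on $\bbR\times(0,1]$ such that
\begin{align}
F(\theta)=\int\varphi_v(\theta-z)\,M(dz,dv)\quad\text{for all }\theta\ne0.\label{eq:mix}
\end{align}
Moreover, fix $\theta\neq0$ and let $(Z,V)$ have law $\varphi_v(\theta-z)M(dz,dv)/F(\theta)$. Then
\begin{align}
\xi:=\frac{\theta^2\,\one\{V<1\}}{V\psi(V)^2}\quad\text{satisfies}\quad\E[\xi^{1/2}]\le\frac6\beta.\label{eq:xi}
\end{align}
\end{lemma}

\begin{proof}
After a reflection, $F(\theta)=a+b\one\{\theta>0\}$ with $a\ge\beta$ and $b\in[0,1]$. For $v\in(0,1]$, put
\begin{align*}
h(v)=\frac{2\beta}{\psi(v)},\qquad r(v)^2=\frac{v\psi(v)^2}{\beta},\qquad \chi(\theta,v)=\frac{r(v)^2}{r(v)^2+\theta^2}.
\end{align*}
Then $h\le\beta$, $h'=2/r^2$ and $r^2\ge4v$. Since $(v\psi^2)'=\psi(\psi-2)$, the function $r$ is increasing, and so $\partial_v\chi\ge0$. Also,
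\begin{align*}
\partial_\theta^2\chi=\frac{r^2(6\theta^2-2r^2)}{(r^2+\theta^2)^3}\ge-\frac{2\chi}{r^2}.
\end{align*}
Define
\begin{align*}
u(\theta,v)=a+b\one\{\theta>0\}(1-\chi(\theta,v))-h(v)\chi(\theta,v).
\end{align*}
We have $0\le u\le1$. Because $1-\chi$ vanishes to second order at $\theta=0$, the function $u(\cdot,v)$ has a Lipschitz derivative. For $\theta\neq0$,
\begin{align*}
g:=-\partial_vu-\tfrac12\partial_\theta^2u
=h'\chi+(b\one\{\theta>0\}+h)\big(\partial_v\chi+\tfrac12\partial^2_\theta\chi\big)
\ge\frac{(2-b-h)\chi}{r^2}\ge0.
\end{align*}
Let $U(\cdot,v)=\varphi_v*u(\cdot,v)$. The functions $u$, $\partial_vu$ and $\partial^2_\theta u$ are bounded, locally uniformly in $v$. The heat equation therefore gives $\partial_vU=-\varphi_v*g(\cdot,v)$.

Fix $\theta\ne0$. If $|z-\theta|\le|\theta|/2$, then $|F(\theta)-u(z,v)|\le2\chi(z,v)\le8r^2/\theta^2$. The remaining $z$ have mass at most $4v/\theta^2\le r^2/\theta^2$ under $\varphi_v(\theta-\cdot)$. Hence
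\begin{align}
|F(\theta)-U(\theta,v)|\le9r(v)^2/\theta^2.\label{eq:tail}
\end{align}
This tends to $0$ with $v$, so $F(\theta)-U(\theta,v)=\int_0^v(\varphi_{v'}*g(\cdot,v'))(\theta)\,dv'$. Taking $v=1$ proves~\eqref{eq:mix}, where $M$ has density $g(z,v)$ on $\{v<1\}$ and equals $u(z,1)\,dz$ on $\{v=1\}$.

By~\eqref{eq:tail} and $F\ge\beta$, we have $\Pr\{V\le v,\ V<1\}\le9v\psi(v)^2/(\beta\theta)^2$. As $v\psi(v)^2$ is continuous and increases from $0$, it follows that $\Pr\{\xi\ge y\}\le9/(\beta^2y)$ for $y>0$. Thus $\E[\xi^{1/2}]\le\int_0^\infty\min\{1,9/(\beta t)^2\}\,dt=6/\beta$.
\end{proof}

\subsection{Construction of the Side Information}
Let $\kappa=2+l/d$ and $\theta_t(x)=\ip{w_t}{x}-b_t$. Given $T$, the law of $\bS$ has $\gamma$-density proportional to $\one_\Omega(x)\prod_{t\le\tau}F_t(\theta_t(x))$. Here $F_t$ is the likelihood of the observed $Y_t$, and it has the form in Lemma~\ref{lem:step}. Almost surely, $\theta_t(\bS)\ne0$ for all $t\le\tau$.

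After the procedure has stopped, set $\Lambda_0=\mathrm{I}$ and do the following for $t=1,\ldots,\tau$. Let $\rho_t^2=\kappa\,w_t^\top\Lambda_{t-1}^{-1}w_t$. Using fresh randomness, draw $(Z_t,V_t)$ as in Lemma~\ref{lem:step} with $F=F_t$ and $\theta=\theta_t(\bS)/\rho_t$, and let $\xi_t$ be the corresponding variable in~\eqref{eq:xi}. Then set
\begin{align*}
\Lambda_t=\Lambda_{t-1}+\frac{w_tw_t^\top}{\rho_t^2V_t}.
\end{align*}
Let $\calG$ consist of $T$ and all pairs $(Z_t,V_t)$.

Each $\rho_t$ is a function of $T$ and the earlier pairs, and $F_t(\theta/\rho_t)=F_t(\theta)$. The factors $F_t$ therefore cancel in Bayes' rule. Given $\calG$, the law of $\bS$ has $\gamma$-density proportional to
\begin{align*}
\one_\Omega(x)\prod_{t\le\tau}\varphi_{V_t}\big(\theta_t(x)/\rho_t-Z_t\big).
\end{align*}
This is a Gaussian law with inverse covariance $\Lambda:=\Lambda_\tau\succeq\mathrm{I}$, conditioned on $\Omega$.

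\subsection{A Pathwise Bound on the Determinant}
By the matrix determinant lemma,
\begin{align*}
\Delta:=\log\det\Lambda=\sum_{t\le\tau}\Delta_t,\qquad \Delta_t=\log\Big(1+\frac1{\kappa V_t}\Big).
\end{align*}
The terms with $V_t=1$ contribute at most $\tau/\kappa$. Omitting these updates makes the intermediate matrices smaller, which can only increase the increment of $\log\det$ at each remaining update. With $\theta_t=\theta_t(\bS)$, we obtain
\begin{align}
\Delta\le\frac\tau\kappa+\log\det\bigg(\mathrm{I}+\sum_{t\le\tau}\frac{\xi_t\psi(V_t)^2}{\theta_t^2}w_tw_t^\top\bigg).\label{eq:omit}
\end{align}
For $\calJ\subseteq[\tau]$, let $\Gamma_\calJ$ be the Gram determinant of $(w_t)_{t\in\calJ}$, with $\Gamma_\emptyset=1$. The Cauchy--Binet formula reads $\det(\mathrm{I}+\sum_ta_tw_tw_t^\top)=\sum_{|\calJ|\le d}\Gamma_\calJ\prod_{t\in\calJ}a_t$. Define
\begin{align*}
\Xi=\sum_{|\calJ|\le d}\Gamma_\calJ\prod_{t\in\calJ}\frac{\xi_t}{\theta_t^2}.
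\end{align*}
Since $\psi(V_t)\le2+\log\kappa+\Delta_t\le2\kappa+\Delta_t$, we have $\log\psi(V_t)\le\log(2\kappa)+\Delta_t/(2\kappa)$. Hence $\log\prod_{t\in\calJ}\psi(V_t)^2\le2d\log(2\kappa)+\Delta/\kappa$ whenever $|\calJ|\le d$. Substituting in~\eqref{eq:omit} gives
\begin{align}
\Big(1-\frac1\kappa\Big)\Delta\le\frac\tau\kappa+2d\log(2\kappa)+\log\Xi.\label{eq:path}
\end{align}

\subsection{Change of Measure}
Let $p=\frac12(1-\frac1\kappa)$. By~\eqref{eq:xi} and Jensen's inequality, the conditional mean of $\xi_t^p$ given $\bS$, $T$ and the earlier pairs is at most $6/\beta$. Subadditivity of $x\mapsto x^p$ yields
\begin{align*}
\E[\Xi^p\,|\,\bS,T]\le\Phi_T(\bS),\qquad
\Phi_T(x):=\sum_{|\calJ|\le d}\Big(\frac6\beta\Big)^{|\calJ|}\Gamma_\calJ^p\prod_{t\in\calJ}|\theta_t(x)|^{-2p}.
\end{align*}
Fix $T$ and a set $\calJ$ with $\Gamma_\calJ>0$. Under $\gamma$, the variables $\theta_t(x)$, $t\in\calJ$, are jointly Gaussian, and the product of their successive conditional variances is $\Gamma_\calJ$. By (F1), for every real $m$,
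\begin{align*}
\E|G+m|^{-2p}\le\E|G|^{-2p}\le1+2\kappa/\sqrt{2\pi}\le2\kappa.
\end{align*}
Integrating the variables from last to first gives $\int\Gamma_\calJ^p\prod_{t\in\calJ}|\theta_t(x)|^{-2p}\,\gamma(dx)\le(2\kappa)^{|\calJ|}$. The number of sets $\calJ$ is at most $\binom{\tau+d}{d}\le(e(1+\tau/d))^d$. By Jensen's inequality,
\begin{align*}
\E\Big[\log\int\Phi_T\,d\gamma\Big]\le d\log(12e\kappa^2/\beta).
\end{align*}
By (F6), $\E[D(P_{\bS|T}\|\gamma)]=I(\bS;T)-\log\gamma(\Omega)\le lC+d$. Applying (F5) conditionally on $T$, we get
\begin{align*}
p\,\E[\log\Xi]\le\E[\log\Phi_T(\bS)]\le lC+d+d\log(12e\kappa^2/\beta).
\end{align*}
Now multiply~\eqref{eq:path} by $p\le\frac12$, take expectations and use $l/\kappa\le d$. This gives
\begin{align*}
\Big(1-\frac1\kappa\Big)^2\frac{\E[\Delta]}{2}\le lC+d\log(300\kappa^3/\beta).
\end{align*}
We may assume $C\le\log2$. Since $(1-1/\kappa)^{-2}\le1+6/\kappa\le4$, it follows that $\frac12\E[\Delta]\le lC+6d\log2+4d\log(300\kappa^3/\beta)$, which implies~\eqref{eq:gauss}.\qed

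\section{Converse Proofs}
\subsection{Converse for Theorem~\ref{thm:norm}}
Let $L=2+R(\calK)/d$. Take a procedure with error probability at most $\varepsilon$ and $\E[\tau]=l$. We may assume $l\le R(\calK)/C$. Apply Theorem~\ref{thm:gauss} with $\Omega=\bbR^d$.

By (F1), the probability of success given $\calG$ is at most $\gamma(\Lambda^{1/2}\calK)$. With probability at least $1-\varepsilon-1/L$, this number is therefore at least $1/L\ge\Pr\{|G|\le1/L\}$. On that event, (F2) gives $\gamma(L\Lambda^{1/2}\calK)\ge\Pr\{|G|\le1\}>\frac12$. Thus $\Lambda^{-1}/L^2$ is feasible in~\eqref{eq:R}, and $\frac12\log\det\Lambda\ge R(\calK)-d\log L$. Since $\log\det\Lambda\ge0$ always, \eqref{eq:gauss} yields $lC\ge(1-\varepsilon)R(\calK)-O(d\log L)$.\qed

\subsection{Converse for Theorem~\ref{thm:cube}}
Note that $L\to\infty$ as $d\to\infty$, uniformly in $\delta$. The faces of the cube are noiseless constraints on the target. The next lemma shows that they do not help to localize it in the interior.

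\begin{lemma}\label{lem:box}
Let $d$ be sufficiently large, $4\le L\le\log d$ and $k\le d$. Let $\mu$ be a nondegenerate Gaussian measure on $\bbR^k$ with covariance at most $\mathrm{I}$. If a box $\calB\subseteq[-\frac{3L}4,\frac{3L}4]^k$ has $0<\mu(\calB)\le\exp(-d^{1/3})$, then $\mu(\calB)\le\mu([-L,L]^k)/L$.
\end{lemma}

\begin{proof}
Write $\mu(\calB)=e^{-H}$, so that $H\ge d^{1/3}$. Every marginal of $\mu$ has variance at most one. The Gaussian tail bound thus shows that the mean of $\mu$ has $L_\infty$ norm at most $L+\sqrt{2H}$. For large $d$, we have $L+\sqrt{2H}+\sqrt{2\log(4d)}\le2\sqrt H$. By a union bound, $\calB'=[-2\sqrt H,2\sqrt H]^k$ has $\mu(\calB')\ge\frac12$.

With $\lambda=1/(2\sqrt H)$, the set $(1-\lambda)\calB+\lambda\calB'$ lies in $[-L,L]^k$. By (F3),
\begin{align*}
\mu([-L,L]^k)\ge\tfrac12\mu(\calB)^{1-\lambda}=\tfrac12e^{\sqrt H/2}\mu(\calB)\ge L\mu(\calB).
\end{align*}
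\end{proof}

Take a procedure with $\E[\tau]\le l$ and excess-resolution probability at most $\varepsilon$ under every density. We may assume $l\le dL/C^\circ$.

\emph{Two entropy bounds.} Let $\bS$ be uniform on $\rho\calQ$, where $\rho\le1$. An estimate independent of $\bS$ succeeds with probability at most $(2\delta/\rho)^d$. By data processing,
\begin{align}
I(\bS;T)\ge(1-\varepsilon)d\log\frac{\rho}{2\delta}-\log2.\label{eq:fano}
\end{align}
Suppose that $L\ge\frac12\log d$, so that $\log(1/\delta)=L-O(\log L)$. Taking $\rho=1$ and using (F6) gives
\begin{align}
lC^*\ge(1-\varepsilon)dL-O(d\log L).\label{eq:first}
\end{align}
Next take $\rho=1/(L\sqrt d)$, so that $\|\bS\|\le1/(2L)$. A query with $|b_t|>1/(2L)$ has a known answer and carries no information. By (F4), any other query has size within $1/L$ of $\frac12$. Hence (F6) applies with $C=C^\circ+O(1/L)$, and~\eqref{eq:fano} gives
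\begin{align*}
lC^\circ\ge(1-\varepsilon)d\big(L-\tfrac12\log d\big)-O(d\log L).
\end{align*}
This last bound is trivial if $L<\frac12\log d$. It remains to prove~\eqref{eq:first} in that case.

\emph{The Gaussian bound.} Choose the density of $\bS$ so that $\bX=2L\bS$ has law $\gamma(\cdot\,|\Omega)$ with $\Omega=[-L,L]^d$. Let $\hat\bX=2L\hat\bS$. Success means $\|\hat\bX-\bX\|_\infty\le\delta':=2L\delta\le L/4$. Apply Theorem~\ref{thm:gauss} to $\bX$ with $C=C^*$.

Let $\calI=\{i:|\hat X_i|\le L/2\}$, which is determined by $T$. On success, $|X_i|\ge L/4$ for all $i\notin\calI$. Since $\Pr\{|X_i|\ge L/4\}\le16/L^2$, Markov's inequality gives
\begin{align}
\Pr\{\text{success},\ |\calI|<d(1-1/L)\}\le16/L.\label{eq:walls}
\end{align}

Let $L'=L-\log(2L)$. Fix a value of $\calG$ for which
\begin{align}
|\calI|\ge d(1-1/L),\qquad\tfrac12\log\det\Lambda\le d(1-2/L)L',\label{eq:event}
\end{align}
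and condition also on the coordinates of $\bX$ outside $\calI$. Then $\bX_\calI$ has a Gaussian law $\mu$ conditioned on $[-L,L]^\calI$. The inverse covariance of $\mu$ is the principal submatrix $\Lambda_\calI\succeq\mathrm{I}$. Its Schur complement in $\Lambda$ is also at least $\mathrm{I}$, so $\det\Lambda_\calI\le\det\Lambda$.

Let $\sigma_i\le1$, $i\in\calI$, be the successive conditional standard deviations under $\mu$. They satisfy $\sum_{i\in\calI}\log(1/\sigma_i)=\frac12\log\det\Lambda_\calI$. By~\eqref{eq:event}, at least $d/L$ of them exceed $e^{-L'}=\delta'/\sqrt{\log d}$. Hence the box $\calB=\prod_{i\in\calI}[\hat X_i-\delta',\hat X_i+\delta']$ satisfies, for large $d$,
\begin{align*}
\mu(\calB)\le\big(1-\Pr\{|G|>\sqrt{\log d}\}\big)^{d/L}\le\exp(-d^{1/3}).
\end{align*}
Here we used $\Pr\{|G|>\sqrt{\log d}\}=d^{-1/2+o(1)}$. By Lemma~\ref{lem:box}, the conditional probability of success is at most $1/L$. Together with~\eqref{eq:walls}, this shows that
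\begin{align*}
\Pr\{\tfrac12\log\det\Lambda>d(1-2/L)L'\}\ge1-\varepsilon-17/L.
\end{align*}
Thus $\frac12\E[\log\det\Lambda]\ge(1-\varepsilon)dL-O(d\log L)$, and~\eqref{eq:gauss} gives~\eqref{eq:first}.\qed

\section{Achievability Proofs}
\subsection{Three Subroutines}
Let $2\alpha=\min_q\max_y|W_q(y|1)-W_q(y|0)|$, which is positive by (A1) and (A3). For a query of size $q$, let $y$ attain the inner maximum. The quantity
\begin{align*}
\alpha\,\frac{2\cdot\one\{Y=y\}-W_q(y|1)-W_q(y|0)}{W_q(y|1)-W_q(y|0)}
\end{align*}
lies in $[-1,1]$. Its mean is $\alpha$ if the true answer is yes and $-\alpha$ otherwise. Rounding it randomly to $\pm1$ simulates a fixed BSC, whatever the size of the query. We call a query used in this way a \emph{plain query}. Below, $W$ denotes either this BSC or any one of the $W_q$, and $C_W$ is its capacity. All constants are uniform over these channels.

The first subroutine is a version of Bayesian noisy binary search~\cite{horstein,burnashev,benor}. We prove the form that we need.

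\begin{lemma}\label{lem:scalar}
Let $n\ge2$ be an integer and $0<\eta\le1/n$. An unknown integer $k\in[-e^n,e^n]$ can be found with error probability at most $\eta$ by comparisons ``$k\ge j$?'' answered through $W$. The expected number of comparisons is at most $\log(1+|k|)/C_W+O(\log(1/\eta))$. Whatever the responses, there are $O(\eta^{-3})$ comparisons and the output lies in $[-e^n,e^n]$.
\end{lemma}

\begin{proof}
We first allow error-free tests ``$k=j$?'' as well, and construct a search that never errs.

Suppose that $k$ is uniform on $[M]$. Let $I(p)$ be the mutual information of $W$ with a Bernoulli$(p)$ input, and let $p^*$ maximize it. Since $I(p)\le h_{\rm b}(p)$, we have $p^*\in[2p_0,1-2p_0]$ for a constant $p_0>0$. Let $\pi$ be the current posterior and $\pi_{\max}$ its largest entry. If $\pi_{\max}>p_0$, test the most likely value and stop if it is correct. Otherwise, make a comparison whose posterior probability $p$ of being true is within $\pi_{\max}$ of $p^*$.

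As $I''$ is bounded, a comparison lowers the entropy $H(\pi)$ in expectation by $I(p)\ge C_W-O(\pi_{\max}^2)$. Let $P_Y$ be the law of the response and $x_i$ the true answer when $k=i$. The comparison multiplies $\pi_i^2$ in expectation by
\begin{align*}
\sum_y\frac{W(y|x_i)^2}{P_Y(y)}\ge1+\|W(\cdot|x_i)-P_Y\|_1^2\ge1+c,
\end{align*}
since $p\in[p_0,1-p_0]$. For a large constant $A$, the nonnegative potential $H(\pi)+A(1-\sum_i\pi_i^2)$ thus falls by at least $C_W$ in expectation at each comparison. By concavity, it does not rise in expectation at a test. So on average there are at most $(\log M+A)/C_W$ comparisons. There are at most $1/p_0$ tests on average, since each succeeds with probability at least $p_0$.

For a fixed $k\in[M]$ with $\log M=O(n)$, search for $k+U$ in $[nM]$, where $U$ is uniform on $[0:(n-1)M]$. The law of $k+U$ is at most $n/(n-1)$ times the uniform law. This costs $\log M/C_W+O(\log n)$ comparisons and $O(1)$ tests on average.

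Now split the integers in $[-e^n,e^n]$ into $O(n)$ intervals, namely $\{0\}$ and the signed dyadic intervals. Find the interval containing $k$, and then find $k$ among its at most $1+|k|$ elements. On average, this uses $\log(1+|k|)/C_W+O(\log n)$ comparisons and $O(1)$ tests, hence at most $cn$ operations for some $c\ge1$.

Finally, stop and output $0$ after $N=\lceil2cn/\eta\rceil$ operations. This happens with probability at most $\eta/2$. Replace each test by two comparisons, each repeated $O(\log N)$ times, so that it errs with probability at most $N^{-3}$. The resulting search agrees with the ideal one except with probability $N^{-2}\le\eta/2$. It never uses more than $O(N\log N)$ comparisons, so the exceptional event adds $O(1)$ to the mean. Since $N=O(\eta^{-2})$, the lemma follows.
\end{proof}

The second subroutine removes the rare large errors of coordinate-wise search by checking and repeating, in the spirit of~\cite{yamamoto}.

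\begin{lemma}\label{lem:vector}
Let $L\ge2$ and let $n_1,\ldots,n_d\ge L$ be powers of two. For an unknown $x\in\bbR^d$, suppose that the comparisons ``$x_i\ge j$?'', $j\in\mathbb Z$, are answered through $W$, and that plain half-space queries are available. Let $\omega=\sum_ix_i^2\one\{|x_i|>e^{n_i}-1\}$. There is a procedure whose output $\hat x$ satisfies
\begin{align*}
\Pr\bigg\{\sum_i\frac{(\hat x_i-x_i)^2}{n_i^2}>dL\bigg\}=O\Big(\frac{1+\omega/d}{L}\Big),
\end{align*}
and whose expected number of queries is at most
\begin{align*}
\sum_i\frac{\log(2+|x_i|)}{C_W}+O\Big(\omega+\sum_i\log n_i\Big).
\end{align*}
Whatever the responses, it uses $O(\sum_in_i^9)$ queries.
\end{lemma}

\begin{proof}
Estimate each $\lfloor x_i\rfloor$ by Lemma~\ref{lem:scalar} with $n=n_i$ and $\eta=n_i^{-3}$, and call the result $\hat x_i$. For each value $n$, divide the coordinates with $n_i=n$ into full blocks of size $n$ and at most one shorter block.

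For each full block, let $v$ be the restriction of $x-\hat x$ to it. Pose $O(n)$ plain queries ``$\ip{z}{v}\ge n$?'' with independent uniform $z\in\{\pm1\}^n$. If all estimates in the block are right, every true answer is no. If $\|v\|_\infty\ge n$, each true answer is yes with probability at least $\frac14$, by symmetry. By Hoeffding's inequality, the average response separates these two cases with error probability at most $e^{-3n}$. If it indicates the second case, estimate the block again by bisection over $[-e^n,e^n]$, repeating each plain query $O(n)$ times. This repair costs $O(n^2)$ queries per coordinate and fails with probability at most $e^{-3n}$. The worst-case bound on the number of queries is now clear.

Call a block regular if $|x_i|\le e^n-1$ throughout it. A regular full block is repaired with probability $O(n^{-2})$, so checking and repairing it cost $O(1)$ queries per coordinate on average. Its final error has $\|v\|_\infty\ge n$ with probability at most $2e^{-3n}$, and $\|v\|_\infty\le2e^n$ always. Hence $\E[v_i^2]/n^2=O(1)$.

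All estimates in all regular short blocks are right, except with probability $\sum_nn^{-2}=O(L^{-2})$, where the sum is over powers of two $n\ge L$.

Finally, let $m>e^n-1$ be the largest $|x_i|$ in a block that is not regular. This block uses $O(n^{10})=O(m^2)$ queries and contributes $O(m^2)$ to the error sum. Such blocks contribute $O(\omega)$ in total to each. Markov's inequality completes the proof.
\end{proof}

The third subroutine uses the linear estimator of one-bit sensing~\cite{plan}, with an extra coordinate to recover the scale as in~\cite{knudson}.

\begin{lemma}\label{lem:avg}
Let $L\ge2$ and let $x\in\bbR^d$ be unknown. Each of the following can be done with $O(d+\log L)$ plain half-space queries.
\begin{itemize}
\item[(a)] If $x\ne0$, find a unit vector $u$ such that $\ip{u}{x}\ge\|x\|/2$ with probability at least $1-1/L$. For $d\ge2$, almost surely $u$ is not parallel to a coordinate axis.
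\item[(b)] Given $\hat x$ and $r>0$ with $\|x-\hat x\|\le r$, find $\tilde x$ such that $\tilde x-x=\lambda r\bG'/\sqrt d$. Here $\bG'$ is a centered Gaussian vector with covariance at most $\mathrm{I}$, and the random scalar $\lambda$ lies in $[0,1]$ with probability at least $1-1/L$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $e$ be a unit vector in dimension $d$ or $d+1$, and let $N=\lceil c_1(d+\log L)\rceil$. Draw independent standard Gaussian vectors $g_1,\ldots,g_N$, and let $\zeta_t\in\{\pm1\}$ be the plain response to ``$\ip{g_t}{e}\ge0$?''. Put $y=N^{-1}\sum_t\zeta_tg_t$.

The pair $(\zeta_t,\ip{g_t}{e})$ is independent of the projection of $g_t$ on $e^\perp$. So $y$ has a density, and the projection of $\sqrt Ny$ on $e^\perp$ is standard Gaussian. Adding an independent component $Ge$ to this projection, we can write
\begin{align*}
y=Ae+\frac{\bG}{\sqrt N},\qquad A=\frac1N\sum_t\zeta_t\ip{g_t}{e}-\frac{G}{\sqrt N}.
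\end{align*}
The summands in $A$ are independent and sub-Gaussian, with mean $\alpha\sqrt{2/\pi}$. If the constant $c_1$ is large enough, then with probability at least $1-1/L$,
\begin{align}
A\ge\alpha/2,\qquad\|\bG\|\le\alpha\sqrt N/8.\label{eq:good}
\end{align}

For (a), take $e=x/\|x\|$ and $u=y/\|y\|$. Under~\eqref{eq:good}, $\ip{u}{e}\ge(A-\alpha/8)/(A+\alpha/8)\ge\frac12$.

For (b), let $v=x-\hat x$ and take $e$ proportional to $(v,r)\in\bbR^{d+1}$. The queries are then half-space queries about $x$. Put $\tilde x=\hat x+r\,y_{[d]}/y_{d+1}$. The term $Ae$ cancels in $ry_{[d]}-vy_{d+1}$, so $\tilde x-x=\lambda r\bG'/\sqrt d$ with
\begin{align*}
\bG'=\frac{\bG_{[d]}-(v/r)G_{d+1}}{\sqrt2},\qquad\lambda=\frac{\sqrt{2d/N}}{y_{d+1}}.
\end{align*}
The covariance of $\bG'$ is $\frac12(\mathrm{I}+vv^\top/r^2)\preceq\mathrm{I}$. Under~\eqref{eq:good}, $y_{d+1}\ge A/\sqrt2-\alpha/8\ge\alpha/5$, so $\lambda\in[0,1]$ when $c_1\ge50/\alpha^2$.
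\end{proof}

We also use termination~\cite{ppv,zhouhero}. Suppose that a procedure has mean length $l=O(dL)$ and error probability at most $\varepsilon'=c/L\le\min\{\varepsilon,\frac12\}$. Run it with probability $(1-\varepsilon)/(1-\varepsilon')$, and otherwise stop at once. The error probability is then at most $\varepsilon$, and the mean length is at most
\begin{align}
(1-\varepsilon)l+O(d).\label{eq:term}
\end{align}

\subsection{Achievability for Theorem~\ref{thm:norm}}
Let $L=L_0+R(\calK)/d$, where $L_0$ is a large constant. Choose $\Sigma$ feasible in~\eqref{eq:R} with value at most $R(\calK)+1$. After a rotation, $\Sigma=\mathrm{diag}(e^{-2L_1},\ldots,e^{-2L_d})$, where $L_i\ge0$ and $\sum_iL_i\le R(\calK)+1$. Let $n_i$ be the least power of two with $n_i\ge4(L+L_i)$. Apply Lemma~\ref{lem:vector} to
\begin{align*}
x_i=n_iL^{3/2}e^{L_i}S_i.
\end{align*}
For large $L_0$, the coefficient of $S_i$ is at most $e^{n_i/2}$. Hence $\E[\omega]\le\sum_i\E[x_i^4]/(e^{n_i}-1)^2=O(d)$. By concavity, $\E\log(2+|x_i|)\le L_i+O(\log n_i)$ and $\sum_i\log n_i=O(d\log L)$. The mean number of queries is therefore at most $R(\calK)/C+O(d\log L)$.

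With probability $1-O(1/L)$, the result determines $\Sigma^{-1/2}\bS$ to Euclidean distance $r=\sqrt d/L$. Apply Lemma~\ref{lem:avg}(b) to $\Sigma^{-1/2}\bS$. The final error in $\bS$ is $\lambda\Sigma^{1/2}\bG'/L$. Since $\Pr\{|G|\le\frac12\}\le\frac12$, (F1) and (F2) give
\begin{align*}
\Pr\{\Sigma^{1/2}\bG'\in L\calK\}\ge\Pr\{|G|\le L/2\}\ge1-4/L^2.
\end{align*}
The total error probability is $O(1/L)$, and~\eqref{eq:term} completes the proof.\qed

\subsection{Achievability for Theorem~\ref{thm:cube}}\label{sec:achcube}
It suffices to prove the bounds for each fixed target $s\in\calQ\setminus\{0\}$. Let $n$ be the least power of two with $n\ge4L$, and put
\begin{align*}
\sigma=\frac{e^{-L}}{nL^{3/2}},\qquad r=\frac{\sqrt d\,e^{-L}}{L},\qquad\eta=(dL)^{-10},\qquad\varrho=\frac{\eta\sigma^2}{d}.
\end{align*}

\emph{Measuring one direction.} Obtain $u$ from Lemma~\ref{lem:avg}(a). Apply Lemma~\ref{lem:scalar} with plain queries to $\lfloor\ip{u}{s}/\varrho\rfloor$, whose absolute value is at most $e^{O(L+\log d)}$. With probability at least $1-\eta$, this gives a number $a$ such that
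\begin{align}
|a-\ip{u}{s}|\le\varrho.\label{eq:a}
\end{align}
These two steps use $O(d+L)$ queries on average. If both succeed, then $\|s\|\le2(a+\varrho)$. If $a<\sigma$, set $\hat s=0$ and go directly to the final correction. In that case, success of both steps gives $\|s-\hat s\|\le4\sigma\le r$.

\emph{Setting the query size.} If $\sigma\le a<L$, let $q=\frac12$. If $a\ge L$, let $q$ maximize $C(\cdot)$ on $[1/L,1-1/L]$, so that $C(q)\ge C^*-O(1/L)$. We show how to have a comparison ``$s_i\ge b$?'' answered through $W_q$.

If $|b|>1$, the answer is known and the player simulates the response. Otherwise, the player queries
\begin{align*}
\calH_\lambda=\{y\in\bbR^d:\ y_i-b+\lambda(\ip{u}{y}-a)\ge0\}.
\end{align*}
Since $u$ is not parallel to an axis, this is a half-space whose size is continuous in $\lambda$. When $\sigma\le a<L$, take $\lambda=-b/a$. The boundary then passes through the origin, so the size is $\frac12$. When $a\ge L$, we have, within $\calQ$,
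\begin{align*}
\calH_2\subseteq\{\ip{u}{y}\ge L-1\},\qquad\calH_{-2}\supseteq\{\ip{u}{y}\le L-1\}.
\end{align*}
By Chebyshev's inequality, these two queries have sizes at most $1/L$ and at least $1-1/L$, respectively. So some $\lambda\in[-2,2]$ gives size exactly $q$. In both cases $|\lambda|\le1/\sigma$. Under~\eqref{eq:a}, the query $\calH_\lambda$ therefore has the same true answer as ``$s_i\ge b$?'' whenever $|s_i-b|>\varrho/\sigma$.

\emph{Searching the coordinates.} Draw independent uniform variables $U_i\in[0,1]$ and let $x_i=s_i/\sigma+U_i$. Apply Lemma~\ref{lem:vector} with all $n_i=n$ and $W=W_q$, posing the comparisons as above. Here $\omega=0$.

Except with probability $3\eta$, \eqref{eq:a} holds and every $x_i$ is farther than $\varrho/\sigma^2=\eta/d$ from the integers. On this event, which is determined before the search begins, all comparisons have their intended true answers. Its complement adds $O(\eta dn^9)=O(1)$ to the mean length. With probability $1-O(1/L)$, the estimate $\hat s_i=\sigma(\hat x_i-U_i)$ satisfies $\|\hat s-s\|\le\sigma n\sqrt{dL}=r$.

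We now count the queries. By concavity,
\begin{align*}
\sum_i\log(2+|x_i|)\le d\log\Big(3+\frac{\|s\|}{\sigma\sqrt d}\Big).
\end{align*}
If $a\ge L$, we use $\|s\|\le\sqrt d$ and obtain at most $dL/C^*+O(d\log L)$ queries on average. If $\sigma\le a<L$ and Lemma~\ref{lem:avg}(a) succeeded, then $\|s\|\le2(L+1)$, and the mean is at most
\begin{align*}
\frac{d\max\{L-\frac12\log d,\,0\}}{C^\circ}+O(d\log L).
\end{align*}
If Lemma~\ref{lem:avg}(a) failed, which has probability at most $1/L$, the conditional mean is still $O(dL)$. This adds $O(d)$.

\emph{Final correction.} Apply Lemma~\ref{lem:avg}(b) to $\hat s$ and $r$. When $\|\hat s-s\|\le r$, the final error is $\lambda e^{-L}\bG'/L$. For large $d$,
\begin{align*}
\Pr\{\|\bG'\|_\infty>L\sqrt{\log d}\}\le2d^{1-L^2/2}\le1/L.
\end{align*}
So with probability $1-O(1/L)$ overall, the $L_\infty$ error is at most $e^{-L}\sqrt{\log d}=\delta$. Projecting the estimate on $\calQ$ does not increase it. The mean length is at most
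\begin{align*}
d\max\bigg\{\frac{L}{C^*},\ \frac{L-\frac12\log d}{C^\circ}\bigg\}+O(d\log L+L),
\end{align*}
and~\eqref{eq:term} completes the proof.\qed

\section{Conclusion}
Under (A1)--(A3), we determined the first-order sample complexity of adaptive half-space querying on the high-dimensional cube for $\delta\le\frac18$. For a Gaussian target and a measurement-independent channel, we determined it for every norm at high rate. Both converses follow from an exact Gaussian mixture representation of the posterior. It remains open whether the remainder $O(d\log L)$ can be reduced, and what the leading constant is for $\frac18<\delta<\frac12$. It would also be interesting to know whether balls or polynomial threshold queries of bounded degree avoid the factor $\log\log d$.

\begin{thebibliography}{99}
\bibitem{burnashev} M.~V. Burnashev and K.~Sh. Zigangirov, ``An interval estimation problem for controlled observations,'' \emph{Probl. Inf. Transm.}, vol.~10, no.~3, 1974.
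\bibitem{jedynak} B.~Jedynak, P.~I. Frazier, and R.~Sznitman, ``Twenty questions with noise: Bayes optimal policies for entropy loss,'' \emph{J. Appl. Probab.}, vol.~49, no.~1, 2012.
\bibitem{horstein} M.~Horstein, ``Sequential transmission using noiseless feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~9, no.~3, 1963.
\bibitem{ppv} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Feedback in the non-asymptotic regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, 2011.
\bibitem{yavas} R.~C. Yavas, ``A tight second-order converse bound for variable-length feedback codes,'' arXiv:2609.11368, 2026.
\bibitem{kaspi} Y.~Kaspi, O.~Shayevitz, and T.~Javidi, ``Searching with measurement dependent noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~4, 2018.
\bibitem{chiu} S.-E. Chiu and T.~Javidi, ``Low complexity sequential search with size-dependent measurement noise,'' arXiv:2005.07814, 2020.
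\bibitem{zhouhero} L.~Zhou and A.~Hero, ``Achievable resolution limits for the noisy adaptive 20 questions problem,'' arXiv:2105.00265, 2021.
\bibitem{tsiligkaridis} T.~Tsiligkaridis, B.~M. Sadler, and A.~O. Hero, ``Collaborative 20 questions for target localization,'' arXiv:1306.1922, 2013.
\bibitem{plan} Y.~Plan and R.~Vershynin, ``Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~1, 2013.
\bibitem{baraniuk} R.~G. Baraniuk, S.~Foucart, D.~Needell, Y.~Plan, and M.~Wootters, ``Exponential decay of reconstruction error from binary measurements of sparse signals,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~6, 2017.
\bibitem{hopkins} M.~Hopkins, D.~M. Kane, S.~Lovett, and G.~Mahajan, ``Point location and active learning: Learning halfspaces almost optimally,'' arXiv:2004.11380, 2020.
\bibitem{feige} U.~Feige, P.~Raghavan, D.~Peleg, and E.~Upfal, ``Computing with noisy information,'' \emph{SIAM J. Comput.}, vol.~23, no.~5, 1994.
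\bibitem{albert} J.~H. Albert and S.~Chib, ``Bayesian analysis of binary and polychotomous response data,'' \emph{J. Amer. Statist. Assoc.}, vol.~88, 1993.
\bibitem{polson} N.~G. Polson, J.~G. Scott, and J.~Windle, ``Bayesian inference for logistic models using P\'olya--Gamma latent variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~108, 2013.
\bibitem{eldan} R.~Eldan, ``Thin shell implies spectral gap up to polylog via a stochastic localization scheme,'' \emph{Geom. Funct. Anal.}, vol.~23, 2013.
\bibitem{gks} N.~Goyal, G.~Kindler, and M.~Saks, ``Lower bounds for the noisy broadcast problem,'' \emph{SIAM J. Comput.}, vol.~37, no.~6, 2008.
\bibitem{anderson} T.~W. Anderson, ``The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities,'' \emph{Proc. Amer. Math. Soc.}, vol.~6, 1955.
\bibitem{latala} R.~Lata{\l}a and K.~Oleszkiewicz, ``Gaussian measures of dilatations of convex symmetric sets,'' \emph{Ann. Probab.}, vol.~27, no.~4, 1999.
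\bibitem{prekopa} A.~Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, 1973.
\bibitem{ball} K.~Ball, ``Cube slicing in $\bbR^n$,'' \emph{Proc. Amer. Math. Soc.}, vol.~97, no.~3, 1986.
\bibitem{benor} M.~Ben-Or and A.~Hassidim, ``The Bayesian learner is optimal for noisy binary search (and pretty good for quantum as well),'' in \emph{Proc. IEEE FOCS}, 2008.
\bibitem{yamamoto} H.~Yamamoto and K.~Itoh, ``Asymptotic performance of a modified Schalkwijk--Barron scheme for channels with noiseless feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~6, 1979.
\bibitem{knudson} K.~Knudson, R.~Saab, and R.~Ward, ``One-bit compressive sensing with norm estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~5, 2016.
\end{thebibliography}

\end{document}
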